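# Near-Optimal Skinny Trees Can Need Doubly Exponential Leaves

Claude

*Autonomous unpublished manuscript*

## Abstract

Skinny Trees (Ibrahim, Behdin and Mazumder, 2024) select features by penalizing the split weights of a soft tree ensemble. The leaf weights are not penalized, and the convergence guarantee assumes that their norm stays below a constant $B$. We determine how large $B$ must be, in the worst case, for a near-optimal model to satisfy this assumption. We work with squared loss, smooth-step routing, and any fixed architecture with at least two split nodes.

We construct bounded data with $p$ features and $O(p)$ samples, together with penalty parameters, on which every model within a factor of two of the optimal objective has leaf norm $2^{2^{\Omega(p)}}$. Conversely, norm $2^{L2^{O(p)}}$ suffices for all rational inputs of length $L$. For large $B$ and $p\gtrsim\log\log B$, there are instances on which near-optimal models select $O(\log\log B)$ features, while near-optimal models under the leaf bound select at least $p/4$. Finally, approximating the optimal objective within any constant factor is $\exists\mathbb R$-complete, whereas the problem is in NP when a leaf bound is part of the input.

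## 1 INTRODUCTION

Soft tree ensembles can be trained by gradient methods, so feature selection can be built into their training. Ibrahim et al. (2024) do this with a group $\ell_0$–$\ell_2$ penalty on the split weights. They prove that full-batch proximal gradient descent converges for a small enough step size. Their Assumption (A3) requires the leaf weights to remain in a ball of radius $B$. They regard this as mild for bounded data, and they suggest projecting the leaves onto a ball as an alternative.

Their theorem specifies neither $B$ nor the quality of the limit. A natural improvement would exhibit a moderate $B$ for which the restriction loses little. One should not ask for an exact minimizer, since shrinking the splits and inflating the leaves can keep lowering the ridge penalty. One might still expect that leaves with polynomially many digits give a factor-two approximation.

We show that this fails for every architecture other than a single tree of depth one. The obstruction lies in the objective, so it applies to every optimizer, initialization and regularization schedule.

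**Contributions.** Fix the number of trees and their depth, with at least two split nodes in total. For squared loss and smooth-step routing, we prove the following worst-case results.

- A factor-two approximation can require leaves that are doubly exponential in the number of features, even when all data entries come from a fixed finite set (Theorem 1). The doubly exponential order is tight (Theorem 2).
- Imposing a leaf bound $B$ can raise the number of selected features from $O(\log\log B)$ to a constant fraction of all features (Theorem 3).
- Constant-factor approximation of the objective is complete for the existential theory of the reals, $\exists\mathbb R$. With a leaf bound written in binary, it is in NP (Theorem 4).

## 2 RELATED WORK

**Soft trees.** Soft routing goes back to Jordan and Jacobs (1994), and smooth-step routing is due to Hazimeh et al. (2020). We study the objective of Ibrahim et al. (2024). We know of no earlier lower bound on the leaf norm it requires.

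**Large weights.** Sets of functions computed by a fixed neural architecture need not be closed, and weights must diverge as a missing limit is approached (Petersen et al., 2021). Martinelli et al. (2025) study channels in the loss landscape along which the output weights of two neurons diverge. These are limiting phenomena, whereas our bound holds at a fixed approximation factor.

Doubly exponential solutions are familiar from repeated-squaring constructions. Examples include Khachiyan's semidefinite program (see Pataki and Touzov, 2024) and order types (Goodman et al., 1989). We borrow the idea of iterating a power map. We must implement it in a fixed architecture, using only samples that are fitted approximately.

**Complexity of training.** Exact training is $\exists\mathbb R$-complete for networks with a prescribed architecture (Abrahamsen et al., 2021). It remains so for fully connected ReLU networks with two outputs and unbounded width (Bertschinger et al., 2023). The latter paper asks whether allowing small additive errors places training in NP. Two trees of depth one form a scalar-output network with two hidden neurons. Unless $\mathrm{NP}=\exists\mathbb R$, our results give a negative answer for such networks with smooth-step or logistic activation, no hidden biases, and weight decay on the hidden layer. We do not address ReLU networks.

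Doron-Arad and Mossel (2026) prove hardness results in a bit model for deep networks with polynomial activations. Stade (2026) proves a PCP theorem for $\exists\mathbb R$. His gap counts constraints that hold exactly, whereas ours permits numerical error in every constraint.

Two further ideas come from this literature. Bertschinger et al. (2023) use data points to fix the breaklines of a model. Miltzow and Schmiermann (2021) use a doubly exponential separation of scales to replace a function by its Taylor polynomial.

**Organization.** Sections 3 and 4 define the model and the problem. Section 5 states the results and explains the construction. Complete proofs are in the Supplement.

## 3 PRELIMINARIES

An ensemble consists of $m$ perfect binary trees of depth $d$. It has $M=m(2^d-1)$ split nodes. Node $\nu$ has a weight vector $w_\nu\in\mathbb R^p$ and sends $x$ to the left with probability $S(w_\nu\cdot x)$. We use the smooth-step function
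$$S=\frac{1+\sigma}{2},\qquad \sigma(z)=\begin{cases}(3z-z^3)/2,&|z|\le1,\\ \operatorname{sign}(z),&|z|>1.\end{cases}$$
Other transition widths amount to rescaling the weights. As in Ibrahim et al. (2024), splits have no intercept.

The prediction $f(x)$ is the sum, over all trees, of the expected weight of the leaf that $x$ reaches. We collect the split weights in $W$ and the scalar leaf weights in $O$. Unmarked norms are Euclidean. We write $\|W\|_0$ for the number of features that have a nonzero weight at some node.

Let $P_\nu(x)$ be the probability that $x$ reaches $\nu$. Let $\alpha_\nu$ be half the difference between the mean leaf weights of the left and right subtrees of $\nu$. Induction on the depth gives
$$f(x)=f(0)+\sum_\nu\alpha_\nu P_\nu(x)\,\sigma(w_\nu\cdot x).\tag{1}$$
Every choice of $f(0)$ and $(\alpha_\nu)$ is realized by some $O$, and $|\alpha_\nu|\le\|O\|$.

## 4 PROBLEM FORMULATION

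For samples $(x_n,y_n)_{n\le N}$ and $\lambda_0,\lambda_2>0$, the Skinny Trees objective with squared loss is
$$F(W,O)=\frac1{2N}\sum_{n=1}^N\big(f(x_n)-y_n\big)^2+\frac{\lambda_2}{M}\|W\|^2+\lambda_0\|W\|_0.\tag{2}$$
We compare
$$F^*=\inf_{W,O}F(W,O)\qquad\text{and}\qquad F_B^*=\min_{W,\ \|O\|\le B}F(W,O).$$
A run that satisfies Assumption (A3), or that projects its leaves onto the ball of radius $B$, never goes below $F_B^*$.

Throughout, $(m,d)$ is fixed and $M\ge2$. The symbols $c,C>0$ and the constants in $O(\cdot)$ depend only on $(m,d)$. They may change from line to line.

## 5 MAIN RESULTS

### 5.1 Size of the leaves

**Theorem 1.** *For every $k\ge1$ there is a data set with $p=2k+2$ features and $N\le Ck$ samples, whose entries lie in a finite set of rationals depending only on $(m,d)$, with the following properties. Put $\varepsilon=c/N$, $\lambda_2=M/(2N)$ and $\lambda_0=\varepsilon/(2p)$. Then:*

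1. *$F^*<\varepsilon$.*
2. *Every model with $F\le2\varepsilon$ has $\|O\|>2^{(5/2)^k}$.*
3. *Suppose the leaves start at $O^{(0)}$ and are updated by gradient steps of size at most $1/m$, on arbitrary batches. Whatever rule updates $W$, reaching $F\le2\varepsilon$ takes at least $\big(4^{(5/2)^k}-\|O^{(0)}\|^2\big)/C$ iterations.*

Part 2 covers every model within a factor of two of $F^*$, and every model within an additive $\varepsilon$. With 18 features, the required norm already exceeds $2^{1525}$, which is beyond the range of double precision. Part 3 covers the proximal algorithm of Ibrahim et al. (2024) at these step sizes, under any dense-to-sparse schedule.

A known bound from real algebraic geometry shows that the order of growth cannot be increased.

**Theorem 2.** *Let the data, $\lambda_0$, $\lambda_2$ and a threshold $\tau$ be rational, with total encoding length $L$.*

1. *If a model with $s$ selected features has $F<\tau$, then some model using only those features has $F<\tau$ and $\|O\|\le2^{L2^{C(s+1)}}$.*
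2. *$F_B^*\le2F^*$ for $B=2^{L2^{Cp}}$.*

### 5.2 Effect on feature selection

**Theorem 3.** *Let $B\ge C$ and let $p\ge C\log\log B$ be an integer. There are rational data with $p$ features, $|y_n|\le C$ and $\|x_n\|_1\le C\sqrt p$, and penalties $\lambda_0,\lambda_2>0$, such that:*

1. *Every model with $F\le2F^*$ selects at most $C\log\log B$ features.*
2. *Every model with $\|O\|\le B$ and $F\le2F_B^*$ selects at least $p/4$ features.*

Here $F^*>0$, so Part 1 is not vacuous. By Theorem 2, the order $\log\log B$ is optimal up to an additive $O(\log L)$.

### 5.3 Complexity of approximation

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to real solvability of polynomial equations and inequalities. It contains NP and is believed to be larger.

**Theorem 4.** *Fix an integer $\Gamma\ge2$. Given rational data and rational $\lambda_0,\lambda_2,\tau>0$, consider the problem of distinguishing $F^*<\tau$ from $F^*\ge\Gamma\tau$.*

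1. *This promise problem is $\exists\mathbb R$-complete. It remains so when the data entries lie in a finite set depending only on $(m,d,\Gamma)$ and $\lambda_0,\lambda_2,\tau\ge1/\mathrm{poly}(N)$.*
2. *If $B$ is given in binary and $F_B^*$ replaces $F^*$, the promise problem is in NP.*

### 5.4 The construction

A constant number of samples on a line occupy all but two split nodes. The ridge penalty keeps the remaining two nodes in their cubic regime. There they behave like a linear function plus a cube $(u\cdot x)^3$, where $\|u\|_\infty^3\le\|O\|$. Zero labels at the coordinate vectors fix the linear part, leaving approximately
$$Q_x(u)=(x\cdot u)^3-\sum_ix_iu_i^3.\tag{3}$$

Suppose $|u_i|\approx V$. One further sample forces $u_j=2u_i+\Delta$ with $|\Delta|\lesssim V^{-2}$. A second forces $|\Delta|u_l^2\gtrsim V^3$. Hence $|u_l|\gtrsim V^{5/2}$, and the step can be repeated.

The main difficulty is that the error in the approximation (3) is itself multiplied by the large leaves, so it cannot be discarded. The two samples are chosen so that this error can be absorbed (Lemma 5).

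## 6 CONCLUSION

For the objective (2), bounded data do not justify a moderate bound on the leaves. The bound needed for a factor-two approximation is doubly exponential in the worst case. A smaller bound can change the number of selected features drastically.

These results do not contradict the convergence theorem of Ibrahim et al. (2024). They limit any extension of it to an approximation guarantee for (2). Our instances depend on the architecture and use exact linear dependencies among the samples, so they make no claim about typical data. We have not treated a single tree of depth one.

# SUPPLEMENTARY MATERIAL

## S1 PROOF OF THEOREM 1

**Overview and Preliminaries.** For a given data set, put
$$E(W,O)=\sum_n\big(f(x_n)-y_n\big)^2+\|W\|^2 .$$
A model is a *$\delta$-fit* if $\|W\|\le\delta$ and every residual has absolute value at most $\delta$. Any model with $E\le\delta^2$ is a $\delta$-fit.

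Below, $\delta>0$ is a sufficiently small rational depending only on $(m,d)$, and $\Lambda\ge1$ is a rational scale. The constants in the lemmas do not depend on $\delta$, on $\Lambda$, or on the number of features. Features are indexed by $0,1,\dots,s$, with coordinate vectors $e_0,\dots,e_s$.

The proof has three steps.

1. Samples on the axis of $e_0$ bound all but two coefficients in (1) (Lemma 1).
2. The remaining two nodes are reduced to the cubic forms (3) (Lemmas 2–4).
3. Two samples amplify a coordinate of size $V$ to one of size $V^{5/2}$ (Lemma 5).

### S1.1 Occupying all but two nodes

Put $D=3d$, $T=3D$ and $t_*=(M-1)T$. Let $\nu_1,\nu_2$ be two roots if $d=1$, and a root and its left child if $d\ge2$. Number the other nodes $1,\dots,M-2$ so that descendants precede their ancestors.

Let $r(t)$ be the output of the following reference ensemble, with $r(0)=0$. Node $j$ has argument $t/(jT)$ and $\alpha_j=1$. The nodes $\nu_1,\nu_2$ have argument zero and coefficient zero. The *probe samples* are
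$$\big(\Lambda te_0,\ y(t)\big),\qquad y(t)=r(t)+t^3-13t_*^2t,\qquad t\in\mathbb Z,\quad |t|\le3t_* .$$
Their labels depend only on $(m,d)$. For small $\delta$ and for either sign, they have two properties.

**(P1)** For $1\le j\le M-2$, no polynomial of degree at most $D$ is within $\delta$ of $y$ at all of the $D+2$ points $\pm(jT-1),\dots,\pm(jT+D)$.

To see this for the positive sign, freeze node $j$ at $\sigma=1$. On $[jT-1,jT+D]$, this turns $y$ into a polynomial of degree at most $D$ that agrees with $y$ at the last $D+1$ points. At $t=jT-1$, node $j$ and its ancestors are unsaturated, so $P_j>0$. All its descendants route left, so its two subtrees differ in output by $2\alpha_j=2$. Freezing therefore changes the value at this point. Hence the $(D+1)$-st finite difference of $y$ on these points is nonzero, which gives (P1). For the negative sign, freeze at $\sigma=-1$.

**(P2)** No monotone function is within $\delta$ of $y$ at all of $\pm t_*,\pm2t_*,\pm3t_*$.

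Indeed, $r$ is constant on each of the two tails $|t|\ge t_*$. The odd function $t^3-13t_*^2t$ takes the values $-12t_*^3,-18t_*^3,-12t_*^3$ at $t_*,2t_*,3t_*$.

**Lemma 1.** *In any $\delta$-fit of the probe samples, all but two nodes satisfy $|\alpha_\nu|\le C$. The two remaining nodes are either two roots, or a root and one of its children.*

*Proof.* Let $\Phi(t)=f(\Lambda te_0)$. Node $\nu$ has argument $\beta_\nu t$ for some $\beta_\nu$. Call $1/|\beta_\nu|\in(0,\infty]$ its *knot*. When $|t|$ is at least the knot, the node is saturated and sends $t$ and $-t$ to opposite children. On a positive or negative interval along which $|t|$ crosses no knot, $\Phi$ is a polynomial of degree at most $D$.

*Location of the knots.* By (P1), each of the $M-2$ disjoint windows $J_j=(jT-1,jT+D)$ contains a knot. At least two knots exceed $t_*$. Otherwise $\Phi$ would be an affine function of a single $S(\beta_\nu t)$ on $[t_*,\infty)$, hence monotone, contradicting (P2). There are only $M$ nodes, so each window contains exactly one knot and exactly two knots exceed $t_*$. Call the last two nodes *free*.

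*Order of the knots.* Suppose a non-free node $\nu$ has a descendant $\nu'$ with a larger knot. Then $\nu$ is saturated throughout the window of $\nu'$, or throughout $[t_*,\infty)$ if $\nu'$ is free. The same holds on the reflection of that set. On one of the two sides, $\nu$ routes away from $\nu'$, so $\Phi$ does not depend on $\nu'$ there. On that side, $\Phi$ is a polynomial of degree at most $D$ on the window, or is monotone on the tail. This contradicts (P1) or (P2).

Thus all descendants of a non-free node have smaller knots. In particular, every ancestor of a free node is free. This proves the second assertion.

*Size of the coefficients.* Let $\nu$ have its knot in $J_j$. No other knot lies in $I=[(j-1)T+D,\,(j+1)T-1]$. On $I$, the descendants of $\nu$ are saturated, so its two subtrees output fixed leaf weights $o$ and $o'$.

Freeze $\nu$ at its saturated value. This turns $\Phi$ into a polynomial $\Pi$ of degree at most $D$ on $I$. It equals $\Phi$ at the $2D\ge D+1$ integers in $[jT+D,(j+1)T-1]$, where $|\Phi|\le C$. By interpolation, $|\Pi|\le C$ on $I$. At the sample $t=jT-2$ we therefore have
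$$C\ge|\Phi(t)-\Pi(t)|=\big(1-S(|\beta_\nu|t)\big)\,P_\nu(\Lambda te_0)\,|o-o'| .$$
The knots of $\nu$ and of all its ancestors exceed $t+1$, and $t\le t_*$. So the first two factors are at least $c$, and $|o-o'|\le C$.

By induction from the bottom of the tree, any two leaves under a non-free node differ by at most $C$. Hence $|\alpha_\nu|\le C$. ∎

### S1.2 Reduction to cubic forms

**Lemma 2.** *There is an absolute constant $z_0>0$ with the following property. For $a,b\in\mathbb R$, let $g$ be either*
$$\text{(I)}\quad a\sigma(z)+b\sigma(z')\qquad\text{or}\qquad\text{(II)}\quad a\sigma(z')+b\big(1+\sigma(z')\big)\sigma(z).$$
*After possibly exchanging the names $z$ and $z'$, we have, for $|z|,|z'|\le z_0$,*
$$\kappa(z,z')\,g=\ell(z,z')+A_2\chi_2(z)+A_3\chi_3(z).$$
*Here $\kappa\in[\frac12,1]$, $\ell$ is linear, $|A_3|\le\max(|a|,|b|)$, $\chi_3$ is odd, and*
$$\chi_2(z)=z^2\big(1+O(|z|)\big),\qquad\chi_3'(z)=3z^2\big(1+O(z^2)\big).$$
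*The implied constants do not depend on $a,b$.*

*Proof.* We may assume $(a,b)\ne(0,0)$. In each case we will write
$$g=\gamma\,J(z)\big(\sigma(z')-\sigma(\varphi(z))\big),\qquad J(z)=1+O(|z|),\quad\varphi(z)=O(|z|).$$
The mean value theorem then gives $\kappa g=\gamma(z'-\varphi(z))$ with $\kappa=\frac23+O(z_0)$. It remains to expand $\varphi$.

*Case (I).* By symmetry, assume $|a|\le|b|$. Put $\rho=-a/b$, $\gamma=b$, $J=1$, and define $\varphi$ by $\sigma(\varphi)=\rho\sigma(z)$. Then $\varphi$ is odd, $|\varphi|\le|z|$ and $|\varphi'|\le1$. The defining equation factors as
$$(\varphi-\rho z)\big(3-\varphi^2-\rho z\varphi-\rho^2z^2\big)=(\rho^3-\rho)z^3 .$$
Take $A_2=0$, $A_3=b(\rho-\rho^3)/3$ and
$$\chi_3(z)=\frac{3z^3}{3-\varphi^2-\rho z\varphi-\rho^2z^2}.$$
The denominator is even, equals $3+O(z^2)$, and has derivative $O(|z|)$. This gives the claims on $\chi_3$.

*Case (II), $|b|\le|a|$.* Put $\rho=b/a$ and $q=\rho\sigma(z)$. Take $\gamma=a$, $J=1+q$ and $\sigma(\varphi)=-q/(1+q)$. Since $\sigma^{-1}(v)=\frac23v+O(|v|^3)$,
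$$\varphi=-\tfrac23q+\tfrac23q^2+O(|q|^3)=-\rho z+\tfrac13\rho z^3+\tfrac32\rho^2z^2\big(1+O(|z|)\big).$$
Take $A_2=-\frac32a\rho^2$, $A_3=-b/3$ and $\chi_3(z)=z^3$.

*Case (II), $|a|<|b|$.* Exchange $z$ and $z'$, and put $\rho=a/b$. Take $\gamma=b$, $J=1+\sigma(z)$ and $\sigma(\varphi)=-\rho\sigma(z)/(1+\sigma(z))$. Then
$$\varphi=-\rho z+\tfrac32\rho z^2\big(1+O(|z|)\big).$$
Take $A_2=-\frac32a$ and $A_3=0$. ∎

Let $H\ge26$ be an absolute constant, large enough for the samples of Section S4. A *core set* is a set of samples on the features $1,\dots,s$. It consists of
$$(0,0),\qquad(\pm e_i,0)\ \ (1\le i\le s),\qquad(2e_1,6),$$
and any finite number of further samples $(x,0)$ with $x$ integral and $\|x\|_1\le H$.

**Lemma 3.** *Suppose a model is a $\delta$-fit of the probe samples and of a core set. Then there are $K>0$, $u\in\mathbb R^s$ and an odd differentiable function $\chi$ on $[-z_0K,z_0K]$ such that*
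$$K^3\le\|O\|,\qquad\|u\|_\infty\le\delta K,\qquad u_1\ge\tfrac12,$$
$$|\chi'(z)-3z^2|\le Cz^4/K^2,\qquad|\chi(z)-z^3|\le C|z|^5/K^2.\tag{S1}$$
*Moreover, every core sample $(x,0)$ satisfies*
$$\Big|\chi(x\cdot u)-\sum_ix_i\chi(u_i)\Big|\le C\delta.\tag{S2}$$

*Proof.* On core samples, every node has argument at most $H\delta\le z_0$ in absolute value. Also $|f(0)|\le\delta$. By (1) and Lemma 1, the two free nodes contribute $g(x)=y+O(\delta)$ at each core sample $(x,y)$.

For two roots, $g$ has form (I). For a root and its child, $g$ has form (II), where $z'$ is plus or minus the argument of the root. In both cases $|a|,|b|\le\|O\|$. Lemma 2 gives vectors $\ell,\omega\in\mathbb R^s$ with $\|\omega\|\le\delta$, and numbers $\kappa_x\in[\frac12,1]$, such that
$$\ell\cdot x+A_2\chi_2(\omega\cdot x)+A_3\chi_3(\omega\cdot x)=\kappa_xy+O(\delta).$$

Add the equations for $e_i$ and $-e_i$. The odd terms cancel, so $|A_2|\omega_i^2\le C\delta$ for all $i$. Since $\|x\|_1\le H$, the term $A_2\chi_2(\omega\cdot x)$ is $O(\delta)$ at every core sample. The equation for $e_i$ now gives $\ell_i=-A_3\chi_3(\omega_i)+O(\delta)$. Therefore
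$$A_3\Big(\chi_3(\omega\cdot x)-\sum_ix_i\chi_3(\omega_i)\Big)=\kappa_xy+O(\delta).$$

The sample $(2e_1,6)$ shows that $A_3\ne0$. Set
$$K=|A_3|^{1/3},\qquad u=\operatorname{sign}(A_3)K\omega,\qquad\chi(z)=K^3\chi_3(z/K).$$
This gives (S1), (S2) and the bounds on $K$ and $\|u\|_\infty$. The same sample gives $6u_1^3(1+O(\delta^2))\ge3-C\delta$, so $u_1\ge\frac12$. ∎

**Lemma 4.** *Fix a core set, $u\in\mathbb R^s$ and $\epsilon>0$. Some model with $\|W\|^2\le\Lambda^{-2}/2$ is within $\epsilon$ of every probe label, and within $\epsilon$ of $Q_x(u)$ at every core point $x$.*

*Proof.* Put $\tilde u=(1/\Lambda,u)$ and $\ell=(-13t_*^2/\Lambda,-u_1^3,\dots,-u_s^3)$. The function
$$r(x_0/\Lambda)+\ell\cdot x+(\tilde u\cdot x)^3$$
takes exactly the required values. We approximate it at the finitely many sample points.

Take $f(0)=0$. Give node $j\in\{1,\dots,M-2\}$ the weight $e_0/(jT\Lambda)$ and $\alpha_j=1$. These weights have total squared norm less than $\Lambda^{-2}/4$. Let $\pi=1$ if $d=1$, and $\pi=\frac12$ otherwise. For $h,h'>0$ set
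$$w_{\nu_2}=h\tilde u,\qquad\alpha_{\nu_2}=-\frac{2}{\pi h^3},\qquad w_{\nu_1}=h'\Big(\ell+\frac{3\tilde u}{h^2}\Big),\qquad\alpha_{\nu_1}=\frac2{3h'}.$$

Fix a small $h$ and let $h'\to0$. Then $P_{\nu_2}(x)\to\pi$. The terms of $\nu_1$ and $\nu_2$ in (1) tend to
$$\Big(\ell+\frac{3\tilde u}{h^2}\Big)\cdot x\qquad\text{and}\qquad(\tilde u\cdot x)^3-\frac{3\,\tilde u\cdot x}{h^2}.$$
The sum of the other terms tends to $r(x_0/\Lambda)$ as $w_{\nu_1},w_{\nu_2}\to0$. So it suffices to choose $h$ small, and then $h'$ small. ∎

### S1.3 Amplification

For distinct features $i,j,l\ge1$, the *stage* $(i,j,l)$ consists of the two zero-labelled samples
$$x'=10e_j-16e_i,\qquad x''=e_l+e_j-2e_i .$$
With $\Delta=u_j-2u_i$, expanding (3) gives
$$Q_{x'}(u)=30\,\Delta\,\big(33u_j^2-94u_iu_j+68u_i^2\big),\tag{S3}$$
$$Q_{x''}(u)=3\Delta u_l^2+3\Delta^2u_l+\Delta^3-\big(u_j^3-2u_i^3\big).\tag{S4}$$
The quadratic form in (S3) is positive definite, because $94^2=8836<8976=4\cdot33\cdot68$.

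**Lemma 5.** *Consider a stage $(i,j,l)$.*

1. *For any $u_i$ and $\epsilon>0$, there are $u_j,u_l$ with $|\Delta|\le\epsilon$, $|Q_{x'}(u)|\le\epsilon$ and $Q_{x''}(u)=0$.*
2. *In the setting of Lemma 3, suppose that the core set contains the stage and that $V=\max(|u_i|,|u_j|)\ge\frac12$. Then $|u_l|\ge16V^{5/2}$.*

*Proof.* **Part 1)** If $u_i=0$, take $u_j=u_l=0$. Otherwise take $\Delta$ small, nonzero and of the sign of $u_i$. As a quadratic in $u_l$, (S4) then has leading and constant coefficients of opposite signs. So it has a real root.

**Part 2)** Apply (S1) and (S2) to $x'$. This gives $|Q_{x'}(u)|\le C(\delta+V^5/K^2)$. By (S3),
$$|\Delta|\le C\Big(\frac{\delta}{V^2}+\frac{V^3}{K^2}\Big).\tag{S5}$$
Since $\frac12\le V\le\delta K$, it follows that $|\Delta|\le C\delta V$. Hence $|u_i|\ge V/3$ and
$$\chi(u_j)-2\chi(u_i)=6u_i^3+O(\delta V^3).$$

Now apply (S2) to $x''$. For small $\delta$ it gives
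$$|\chi(u_l+\Delta)-\chi(u_l)|\ge V^3/6 .$$
Between $u_l$ and $u_l+\Delta$ we have $|z|\le4\delta K$, so $|\chi'(z)|\le4z^2$ by (S1). The left side is therefore at most $8|\Delta|u_l^2+8|\Delta|^3$. Since $|\Delta|^3\le C\delta^3V^3$, we obtain $V^3\le C|\Delta|u_l^2$.

Insert (S5) and use $|u_l|\le\delta K$:
$$V^3\le C\,\frac{\delta u_l^2}{V^2}+CV^3\frac{u_l^2}{K^2}\le C\,\frac{\delta u_l^2}{V^2}+C\delta^2V^3 .$$
The last term can be absorbed into the left side. Thus $V^5\le C\delta u_l^2$, and the claim follows for small $\delta$. ∎

From now on, $\delta$ is fixed so that all the lemmas hold. Let $\mathcal D_{k,\Lambda}$ consist of the probe samples and the core set with $s=2k+1$ and the stages $(2i-1,2i,2i+1)$, $1\le i\le k$.

**Lemma 6.** *On $\mathcal D_{k,\Lambda}$, some model has $E<\Lambda^{-2}$. Every $\delta$-fit satisfies, with $u$ as in Lemma 3,*
$$\|O\|\ge|u_{2k+1}|^3>2^{(5/2)^k}.$$
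*The second assertion also holds for any larger core set.*

*Proof.* We have $Q_0=Q_{\pm e_i}=0$ and $Q_{2e_1}(u)=6u_1^3$. Take $u_1=1$, apply Lemma 5(1) to the stages in order, and then apply Lemma 4. This gives the first assertion.

For a $\delta$-fit, $u_1\ge\frac12$. Lemma 5(2) gives $|u_3|\ge2$, and then $|u_{2i+1}|\ge|u_{2i-1}|^{5/2}$ for all $i\le k$. So $|u_{2k+1}|\ge2^{(5/2)^{k-1}}$. Finally, $\|O\|\ge K^3\ge|u_{2k+1}|^3$. ∎

***Proof of Theorem 1.*** Use $\mathcal D_{k,\Lambda}$ with $\Lambda=2/\delta$, and put $\varepsilon=\delta^2/(4N)$. Then $F=E/(2N)+\lambda_0\|W\|_0$.

**Part 1)** By Lemma 6, $F^*<\delta^2/(8N)+\lambda_0p=\varepsilon$.

**Part 2)** If $F\le2\varepsilon$, then $E\le\delta^2$, and Lemma 6 applies.

**Part 3)** Let $\mathbf P(x)$ be the vector of all leaf probabilities. Then $f(x)=O\cdot\mathbf P(x)$ and $\|\mathbf P(x)\|^2\le m$. Write $R=f(x)-y$, and let $\hat{\mathbb E}$ denote the batch average. A step of size $\eta\le1/m$ gives $O^+=O-\eta\,\hat{\mathbb E}[R\,\mathbf P(x)]$, so
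$$\|O^+\|^2\le\|O\|^2-2\eta\,\hat{\mathbb E}[R(R+y)]+\eta\,\hat{\mathbb E}[R^2]=\|O\|^2+\eta\,\hat{\mathbb E}\big[y^2-f(x)^2\big].$$
Each step thus adds at most $C$ to $\|O\|^2$, whatever $W$ is. Now apply Part 2. ∎

## S2 PROOF OF THEOREM 2

We use Theorem 4 and Remark 1 of Basu and Roy (2010). Consider a finite family of integer polynomials in $n$ variables, with degrees at most $D'\ge2$ and coefficients of at most $b$ bits. Every realizable sign condition on the family is realized at a point of norm at most $2^{b(D')^{O(n)}}$.

**Part 1)** Fix the weights outside the $s$ selected features at zero. This leaves $n=Ms+m2^d$ variables. Record the signs of all the functions $w_\nu\cdot x\pm1$ at the given model, where $x$ ranges over the samples. Wherever these signs hold, the loss plus the ridge term equals a single polynomial $G$ of degree at most $6d+2$.

Add the condition $G+\lambda_0s-\tau<0$, which the given model satisfies. After clearing denominators, all coefficients have $O(L)$ bits. The cited theorem gives a solution of norm at most $2^{L2^{C(s+1)}}$. It uses at most $s$ features, so it has $F<\tau$.

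**Part 2)** If the labels are constant, a constant model attains $F^*=0$ within the stated bound. Otherwise, $F^*$ is at least the smaller of $\lambda_0$ and the loss of the best constant. Hence $2^{-O(L)}\le F^*\le2^{O(L)}$. Apply Part 1 with $\tau$ equal to the power of two in $(F^*,2F^*]$. ∎

## S3 PROOF OF THEOREM 3

Let $k\ge1$ be the least integer with $2^{(5/2)^k}\ge B$. Put $p_0=2k+2=O(\log\log B)$ and $R=p-p_0$. The hypothesis on $p$ ensures $R\ge p/2$. Put $\mu=\delta^2/(8R)$ and $\Lambda=\lceil\mu^{-1/2}\rceil$, and let $N_0$ be the size of $\mathcal D_{k,\Lambda}$.

Take $R$ copies of $\mathcal D_{k,\Lambda}$, and give each copy one *private* feature. It equals $\xi y$ on the samples $(x,y)$ of that copy and zero on all other samples, where $\xi=\lceil4\sqrt R/\delta\rceil$. The stated bounds on the data hold. With $\lambda_2=M/(2N_0)$ and $\lambda_0=\mu/(2N_0)$,
$$2N_0F=\frac1R\sum_n\big(f(x_n)-y_n\big)^2+\|W\|^2+\mu\|W\|_0 .$$
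The labels are not constant, so $F^*>0$.

**Part 1)** The model of Lemma 6 gives $2N_0F^*\le\Lambda^{-2}+\mu p_0\le\mu(p_0+1)$. So $F\le2F^*$ implies $\|W\|_0\le2(p_0+1)$.

**Part 2)** We first bound $F_B^*$. Give one root the weight $h/\xi$ on every private feature and the coefficient $2/(3h)$. Set all other weights and coefficients to zero. For small $h$, this model predicts $y-h^2y^3/3$ at a sample with label $y$.

Each copy has at most $C$ nonzero labels, all bounded by $C$. So a small constant $h\le1$ makes the squared residuals of each copy sum to at most $\delta^2/16$. Also $\|W\|^2\le\delta^2/16$ and $\mu R=\delta^2/8$. The leaf norm is a constant, hence at most $B$. Therefore $2N_0F_B^*\le\delta^2/4$.

Now suppose $\|O\|\le B$ and fewer than $R/2$ private features are selected. Set the private weights to zero. By Lemma 6, the resulting model has $E>\delta^2$ on $\mathcal D_{k,\Lambda}$. It agrees with the original model on more than half of the copies. So the original model has $2N_0F>\delta^2/2$, and hence $F>2F_B^*$.

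Thus every model as in Part 2 selects at least $R/2\ge p/4$ features. ∎

## S4 PROOF OF THEOREM 4

**Overview and Preliminaries.** We encode an $\exists\mathbb R$-complete problem by the forms $Q_x$. Amplification makes the variables so large that bounded errors are negligible. A further stage on each variable makes the difference between $\chi(z)$ and $z^3$ negligible as well. We use two published results.

- ETR-INV is $\exists\mathbb R$-complete (Abrahamsen et al., 2022). It asks whether a system of equations $X_i=1$, $X_i+X_j=X_l$ and $X_iX_j=1$ has a solution with all variables in $[\frac12,2]$.
- Let $G$ be an integer polynomial of degree at most 6 in $q\ge2$ variables, with coefficients bounded in absolute value by $A\ge2q+2$. If its minimum on the unit sphere is positive, then that minimum is at least $(2^{4-q/2}A\,6^q)^{-q\,12^q}$ (Jeronimo et al., 2013, Theorem 1).

**Lemma 7.** *An ETR-INV instance can be transformed in polynomial time into a system in variables $\zeta_1,\dots,\zeta_n$, with equations of the forms*
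$$\sum_ib_i\zeta_i=0\qquad\text{and}\qquad\sum_ib_i\zeta_i^3=0 .$$
*The $b_i$ are integers, and $\sum_i|b_i|$ is bounded by an absolute constant. A yes-instance yields a real solution with $\zeta_1=1$. A no-instance yields no nonzero real solution.*

*Proof.* Introduce $X_0$ and homogenize the equations to $X_i=X_0$, $X_i+X_j=X_l$ and $X_iX_j=X_0^2$. For each $i\ge1$, add a variable $Y_i$ and the equation
$$(2X_i-X_0)(2X_0-X_i)=Y_i^2 .$$
If $X_0=1$, these equations express $X_i\in[\frac12,2]$. If $X_0=0$, they force all variables to vanish.

Replace each quadratic equation by its products with every variable. This preserves the set of real solutions. Each resulting cubic has at most four monomials, with bounded coefficients. Rewrite each monomial using
$$6abc=(a+b+c)^3-(a+b)^3-(a+c)^3-(b+c)^3+a^3+b^3+c^3,$$
and define a new variable for each sum by a linear equation. Take $\zeta_1=X_0$. ∎

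***Proof of Theorem 4.*** **Part 1)** The function $S$ is piecewise polynomial, and feature selection can be described by binary variables. So $F^*<\tau$ is equivalent to an existential sentence of polynomial size. It remains to prove hardness.

*Construction.* Take the system of Lemma 7, and start from $\mathcal D_{k,\Lambda}$ with $k$ and $\Lambda$ chosen below. For each variable $\zeta_i$, add a stage $(\mathsf a_i,\mathsf b_i,\mathsf c_i)$. Here $\mathsf a_1=2k+1$, and all the other features are new. Add the samples $(\pm e,0)$ for each new coordinate vector $e$.

For each linear equation and each cubic equation, respectively, add the zero-labelled sample
$$x=\sum_ib_i\,(8e_{\mathsf a_i}-e_{\mathsf b_i}),\qquad x=\sum_ib_i\,(2e_{\mathsf a_i}-e_{\mathsf b_i}).$$
These samples have $\|x\|_1\le H$ for an absolute constant $H$. If $u_{\mathsf b_i}=2u_{\mathsf a_i}$ for all $i$, their forms $Q_x(u)$ equal
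$$216\Big(\sum_ib_iu_{\mathsf a_i}\Big)^3\qquad\text{and}\qquad6\sum_ib_iu_{\mathsf a_i}^3.\tag{S6}$$

*Yes-instances.* Let $\zeta$ be a solution with $\zeta_1=1$. Choose $u_1,\dots,u_{2k+1}$ as in Lemma 6, and put $u_{\mathsf a_i}=u_{2k+1}\zeta_i$. Complete the new stages by Lemma 5(1). By (S6) and continuity, all the new forms $Q_x(u)$ can be made arbitrarily small. Lemma 4 then gives a model with $E<\Lambda^{-2}$.

*No-instances.* Let $\mathcal X$ consist of the equation samples and the $n$ points $10e_{\mathsf b_i}-16e_{\mathsf a_i}$. Put
$$G(v)=\sum_{x\in\mathcal X}Q_x(v)^2 .$$
This is a form of degree 6 in the $2n$ coordinates $\mathsf a_i,\mathsf b_i$. Its coefficients are integers of polynomial size and do not depend on $k$. By (S3) and (S6), it has no nonzero real zero. The bound of Jeronimo et al. gives
$$G(v)\ge2^{-2^{k_0}}\|v\|^6,$$
where $k_0$ is polynomially bounded and computable in polynomial time.

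Suppose a $\delta$-fit exists, and take $u$ and $K$ from Lemma 3. Let $v$ be the restriction of $u$ to these $2n$ coordinates, and put $U=\|v\|_\infty$. Lemma 6 gives $U^3>2^{(5/2)^k}$.

Apply Lemma 5(2) to a stage $(\mathsf a_i,\mathsf b_i,\mathsf c_i)$ with $\max(|u_{\mathsf a_i}|,|u_{\mathsf b_i}|)=U$. It gives $U^5\le u_{\mathsf c_i}^2\le K^2$. By (S1) and (S2), every $x\in\mathcal X$ therefore satisfies
$$|Q_x(v)|\le C(\delta+U^5/K^2)\le C .$$
Consequently,
$$2^{-2^{k_0}}\,4^{(5/2)^k}\le G(v)\le C|\mathcal X| .$$
This fails for a suitable polynomially bounded $k$, which we now fix. Hence no $\delta$-fit exists, and every model has $E>\delta^2$.

*Parameters.* Set
$$\Lambda=\big\lceil\sqrt{2\Gamma}/\delta\big\rceil,\qquad\lambda_2=\frac M{2N},\qquad\tau=\frac{\delta^2}{2\Gamma N},\qquad\lambda_0=\frac\tau{2p}.$$
Yes-instances have $F^*<\tau$, and no-instances have $F^*\ge\delta^2/(2N)=\Gamma\tau$. The data entries lie in a fixed finite set. Since $p\le N$, the three parameters are at least $1/\mathrm{poly}(N)$.

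**Part 2)** Let $L$ be the input length. A feasible model with $F<\tau$ has $\|O\|\le B$ and $\|W\|^2\le M\tau/\lambda_2$. On this set, the loss plus the ridge term is Lipschitz with constant $2^{\mathrm{poly}(L)}$.

Truncate every coordinate toward zero after $\mathrm{poly}(L)$ binary digits. This preserves both norm bounds, selects no new feature, and gives $F<\Gamma\tau$. The resulting rational model can be checked exactly in polynomial time. No such certificate exists when $F_B^*\ge\Gamma\tau$. ∎

**Remark (logistic routing).** For $(m,d)=(2,1)$, Theorem 1 and the hardness assertion of Theorem 4 also hold for $S(z)=1/(1+e^{-3z})$, that is, for $\sigma(z)=\tanh(3z/2)$. Lemma 1 is vacuous here, and only Case (I) of Lemma 2 is needed. Differentiating $\sigma(\varphi)=\rho\sigma(z)$ gives
$$\varphi'=\rho-(\rho-\rho^3)\frac{\sigma(z)^2}{1-\rho^2\sigma(z)^2}.$$
So Lemma 2 holds with $A_2=0$, $A_3=\frac34b(\rho-\rho^3)$ and $\chi_3'=\frac43\sigma^2/(1-\rho^2\sigma^2)$. In Lemma 4, use $\sigma(z)=\frac32z-\frac98z^3+O(|z|^5)$, and take $\alpha_{\nu_2}=-8/(9h^3)$ and $w_{\nu_1}=h'\big(\ell+4\tilde u/(3h^2)\big)$. The additional error tends to zero with $h$. The remaining steps are unchanged.
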